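# Nearly stationary enclosures for analytic almost linear complementarity problems in quasipolynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the problem $x\ge0$, $l(x)\ge0$, $x^Tl(x)=0$, where $l(x)=Mx+\Phi(x)$ and $\Phi$ is diagonal, and a box $[0,\beta]$ containing a solution. For general $M$, the interval operator of Alefeld and Wang can reduce this box only to a certain limit box. We compute a box which contains the limit and is stationary up to a residual $2^{-\lambda}$, using $(n+\lambda)^{O(\log 2n)}$ bit operations, where $\lambda$ also bounds the size of the data. The matrix is arbitrary. The mapping $\Phi$ must be polynomial, or more generally analytic, bounded and efficiently computable on suitable discs. It need not be monotone or convex. The same task is NP-hard if cubic terms may depend on differences of two unknowns.

*Mathematics Subject Classification:* 90C33, 65G40, 68Q25

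*Keywords:* Almost linear complementarity problem, interval iteration, extremal solutions, nonlinear elimination, complexity.

## 1 Introduction

Let $M\in\mathbb R^{n\times n}$, let $\Phi(x)=(\varphi_i(x_i))$ be continuously differentiable, and put $l(x)=Mx+\Phi(x)$. The almost linear complementarity problem asks for $x$ with

$$x\ge0,\qquad l(x)\ge0,\qquad x^Tl(x)=0. \tag{1}$$

Its solutions are the fixed points of $p(x)=\max\{0,x-\Delta l(x)\}$, for any positive diagonal matrix $\Delta$. Throughout, $[x^0]=[0,\beta]$, $\beta>0$, is a box containing at least one solution.

Alefeld and Wang [1], extending [2], enclose the range of $p$ on a box $[y]\subseteq[x^0]$ by

$$\Gamma(x,[y],\Delta)=\max\{0,\;x-\Delta l(x)+(I-\Delta l'([y]))([y]-x)\},\qquad x\in[y].$$

Here $l'([y])\subseteq l'([x^0])$ is $M$ plus a diagonal interval enclosure of $\Phi'$. No solution is lost in a step

$$[y]\ \longmapsto\ \Gamma(x,[y],\Delta)\cap[y]. \tag{2}$$

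They prove that suitable steps (2) converge to a point if $M$ is an H-matrix with positive diagonal and $\Phi$ is increasing. We ask what these steps can achieve without either assumption, and whether the outcome can be found much faster than by performing them.

The first question has a simple answer. For $[y]=[a,b]\subseteq[x^0]$ put

$$\underline l_i=\min\{l_i(x):x\in[y],\ x_i=b_i\},\qquad \overline l_i=\max\{l_i(x):x\in[y],\ x_i=a_i\}.$$

We call $[y]$ *$\varepsilon$-stationary* if

$$\min\{b_i,\underline l_i\}\le\varepsilon,\qquad \overline l_i\ge-\varepsilon\qquad(i=1,\dots,n), \tag{3}$$

and *stationary* if this holds with $\varepsilon=0$. A point is stationary exactly when it solves (1). By compactness, the closed interval hull of any family of stationary boxes is stationary. Hence $[x^0]$ has a greatest stationary subbox $[x^*]$. We call it the *core*. It contains every solution in $[x^0]$.

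**Theorem 1** The core is the intersection of all boxes obtainable from $[x^0]$ by finitely many steps (2), with $x$ and $\Delta$ chosen freely in each step.

**Proof** The $i$-th upper face of the core contains a point $z$ with $p_i(z)\ge z_i$, and the $i$-th lower face contains one with $p_i(z)\le z_i$. Since $\Gamma$ encloses the range of $p$, every step retains the core.

Conversely, fix $\Delta$ so small that $I-\Delta l'([x^0])$ has a nonnegative diagonal. For $x=b$ the upper bounds of $\Gamma$ are $\max\{0,b_i-\Delta_{ii}\underline l_i\}$. For $x=a$ its lower bounds are $\max\{0,a_i-\Delta_{ii}\overline l_i\}$. Alternating these choices gives nested boxes whose limit is stationary by continuity. □

The purpose of this paper is to compute an $\varepsilon$-stationary box containing the core. Such a box is a rigorous enclosure of all solutions in $[x^0]$. No step (2) improves its $i$-th bounds by more than $\max\{1,\Delta_{ii}\}\varepsilon$, and such boxes converge to the core as $\varepsilon\to0$. The tolerance refers to the residual (3); we do not bound the distance to the core.

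The steps (2) may need time of order $1/\varepsilon$ for this task, and general methods of real algebra have bounds exponential in $n$. For polynomial $\Phi$, and for the analytic $\Phi$ described in section 3, theorem 2 gives a bound which is quasipolynomial in $n$, the size of the data and $\log(1/\varepsilon)$. To our knowledge no such bound was known for nonconvex $\Phi$. Theorem 3 applies it to least and greatest solutions. Section 4 shows that both analyticity and the diagonal form of $\Phi$ matter.

Describing the limit of an interval method as a greatest fixed point is standard in constraint propagation. For linear constraints that limit is computable by linear programming [3], whereas the integer problem is NP-complete [5]. Extremal fixed points can be found in polynomial time for piecewise linear financial networks [4]. Newton's method has been analysed for polynomial systems with nonnegative coefficients [12], where all curvature has one sign. Quasipolynomial algorithms are now known for maximum norm contractions [11] and for finding *some* fixed point of a monotone mapping [13]. An enclosure needs the *extremal* fixed point, and for general monotone mappings this is NP-hard already in one dimension [6].

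We borrow three ideas. Eliminating a large diagonally dominant block is taken from linear solvers [8]. Controlling step lengths by critical values and univalent functions goes back to Smale [10]. Certifying a bound by a path of strict subsolutions is Serrin's sweeping principle. The new points are that the elimination preserves an approximate form of almost linearity, and that for such mappings all relevant critical values drift in one direction.

## 2 Preliminaries and Notation

Inequalities, absolute values and maxima of vectors and matrices are meant componentwise. M-matrices are nonsingular by definition. The open complex unit disc is $\mathbb D$. We write $f_i(s;y)$ for the value of $f_i$ at $y$ with the $i$-th component replaced by $s$.

The integer $L$ exceeds a sufficiently large absolute constant, and

$$\eta=L^{-2},\qquad R=L^{-3},\qquad r_0=L^{-6}.$$

Let $m\le L$. A holomorphic mapping $f:\mathbb D^m\to\mathbb C^m$, real at real points, is called *admissible* if $|f_i(z)-f_i(z')|\le1$ for all $i,z,z'$, and

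$$w_{ij}:=\partial_jf_i(0)\ge0,\qquad|\partial_jf_i(z)-w_{ij}|\le w_{ij}/2\qquad(i\ne j).$$

Let $W=(w_{ij})$, with zero diagonal. Nothing is assumed about the sign of $\partial_if_i$. At real points, $f_i$ is nondecreasing in the other variables. Integration gives

$$|f_i(s;z)-f_i(s;y)-(W(z-y))_i|\le\tfrac12(W|z-y|)_i. \tag{4}$$

Cauchy's estimate and the Schwarz lemma then give

$$|\partial_sf_i(s;z)-\partial_sf_i(s;y)|\le(W|z-y|)_i\qquad(|s|\le\tfrac12), \tag{5}$$

$$|\partial_jf_i(z)-w_{ij}|\le\eta w_{ij}\qquad(i\neq j,\ \|z\|_\infty\le2\eta). \tag{6}$$

Let $\psi$ be holomorphic in $\mathbb D$ and $|t|<R$. We denote by $\varrho(\psi,t)$ the radius of the largest disc about $\psi(t)$ on which $\psi$ has an inverse branch that maps $\psi(t)$ to $t$ and has values in $|s|<R$. If $\psi'(t)=0$, this radius is $0$. By Cauchy's estimate, $\varrho(\psi,t)\le R|\psi'(t)|$.

**Lemma 1** Let $g$ be holomorphic with $|g|\le2$ on $|s|\le R_2$, and let $R_1\le4L^{-3}R_2$. Suppose $|g|\le A$ on a curve joining $|s|\le R_1$ to $|s|=R_2$, where $A\ge2^{-L}$. Then $|g|\le2A$ on $|s|\le R_1$.

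**Proof** We may assume $A<2$. Remove the curve from the disc. By Beurling's projection theorem [7, section III.9], the outer circle has harmonic measure $O(\sqrt{R_1/R_2})$ at the remaining points of $|s|\le R_1$. The two-constants theorem gives $|g|\le A(2/A)^{O(L^{-3/2})}\le2A$ there. □

## 3 Results

We make the following assumption, with an integer $\lambda\ge1$.

**(A)** The entries of $M$ and $\beta$ are rational, with at most $\lambda$ bits. Each $\varphi_i$ is holomorphic and bounded by $2^\lambda$ in $|s|<2\beta_i$, and real for real $s$. It can be evaluated there with error $2^{-q}$ in time polynomial in $\lambda$, $q$ and the length of the argument.

Polynomials given by their lists of rational coefficients satisfy (A), with $\lambda$ polynomial in the input length.

**Theorem 2** Assume (A), let $[0,\beta]$ contain a solution of (1), and let $\varepsilon=2^{-\lambda}$. An $\varepsilon$-stationary box $[a,b]$ with $[x^*]\subseteq[a,b]\subseteq[0,\beta]$ can be computed deterministically in $(n+\lambda)^{O(\log2n)}$ bit operations.

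The proof needs three lemmas. The first will bound the number of steps of a continuation method.

**Lemma 2** Let $f$ be admissible, $f(0)\ge0$ and $2^{-L}\le\delta\le1$. Let $0=y^0\le y^1\le\dots\le y^S$ lie in $[0,\frac12]^m$. Fix $i$ and put

$$\psi_k(s)=f_i(s;y^k)+(k+1)\delta,\qquad u_k=(Wy^k)_i+(k+1)\delta.$$

Suppose that $t_k\in[0,r_0]$ and $|\psi_k(t_k)|\le\delta/4$ for $0\le k\le S$. Then

$$\varrho(\psi_k,t_k)\le L^{12}(u_{k+1}-u_k) \tag{7}$$

holds for only $O(L^{14})$ indices $k<S$.

**Proof** Put $y^{-1}=0$ and interpolate linearly. This defines $y^\tau,\psi_\tau,u_\tau$ for $-1\le\tau\le S$. Between consecutive integers, admissibility gives

$$\operatorname{Re}\partial_\tau\psi_\tau(s)\ge\dot u_\tau/2. \tag{8}$$

*Confining the critical points.* Let $\sigma=\max_{|s|\le R}|\psi_{-1}'(s)|$. Since $\psi_{-1}(0)\ge0$, we have $\delta/4\ge\psi_S(t_S)\ge-\sigma r_0+u_S/2$. Hence $\delta\le u_S\le4\sigma r_0$. In particular $\sigma/4\ge2^{-L}$, and (5) yields

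$$|\psi_\tau'-\psi_{-1}'|\le\sigma/8\qquad(|s|\le\tfrac12). \tag{9}$$

Let $\Omega$ be the union of the components of $\{|\psi'_{-1}|<\sigma/4\}$ which meet $|s|\le R$. None of them reaches $|s|=1/4$, since lemma 1 would then give $\sigma\le\sigma/2$. Thus $|\psi_{-1}'|=\sigma/4$ on $\partial\Omega$.

By (9) and Rouché's theorem, the number of zeros of $\psi_\tau'$ in $\Omega$ is independent of $\tau$. By Jensen's inequality for $\psi'_{-1}$, it is $O(L)$. These zeros include all zeros in $|s|\le R$. Label them continuously as $s_1(\tau),s_2(\tau),\dots$, put $s_0(\tau)=0$, and define

$$c_\nu(\tau)=\psi_\tau(s_\nu(\tau)).$$

*The drift.* We claim that $\dot c_\nu=(\partial_\tau\psi_\tau)(s_\nu)$ between consecutive integers, even at multiple zeros. This is clear for $\nu=0$. Otherwise write $s=s_\nu(\tau)$ and $\tilde s=s_\nu(\tilde\tau)$. As $\tilde\tau\to\tau$,

$$|\psi_\tau(\tilde s)-\psi_\tau(s)|=O\big(|\tilde s-s|\,|\psi_\tau'(\tilde s)|\big)=o(|\tilde\tau-\tau|).$$

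The first estimate holds for any nonconstant holomorphic function. The second uses $\psi'_{\tilde\tau}(\tilde s)=0$. This proves the claim, and (8) gives $\operatorname{Re}\dot c_\nu\ge\dot u_\tau/2$.

*Obstructions to inversion.* With $\varrho=\varrho(\psi_k,t_k)$ we have

$$\min_\nu|c_\nu(k)|\le2\varrho+3\delta. \tag{10}$$

This is clear if $\varrho=0$. Otherwise, the closure of the image of the maximal inverse branch contains a critical point or meets $|s|=R$, since the branch could be extended if neither occurred. In the first case that critical point proves (10). In the second case $|\psi_k-\psi_k(t_k)|\le\varrho$ on a curve from $t_k$ to $|s|=R/2$. Lemma 1, with $R_1=r_0$ and $A=\varrho+\delta$, then proves (10) with $\nu=0$.

*Counting.* Suppose (7) holds, and put $U=u_{k+1}-u_k\ge\delta$. Some $\nu$ has $|c_\nu(k)|\le5L^{12}U$, and $\operatorname{Re}c_\nu$ increases by at least $U/2$ on $[k,k+1]$. So $\operatorname{arsinh}(\operatorname{Re}c_\nu/\delta)$ increases by at least a constant times $L^{-12}$. There are $O(L)$ such increasing functions. Each has total increase $O(L)$, because $|c_\nu(k)|\le2$ for $0\le k\le S$. □

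The next lemma removes a fixed fraction of the unknowns.

**Lemma 3** Let $F$ be admissible, $D=\operatorname{diag}(d_i)$ with $d_i>0$, and $v>0$. Let $t$ be real, and let $Z=\{z:|z-t|\le v\}$ lie in $\|z\|_\infty\le2\eta$. Let $P\ge D^{-1}W$ have zero diagonal. Assume

$$Pv\le3v,\qquad0\le F(t)\le Dv/10,\qquad|\partial_iF_i+d_i|\le5\eta d_i\ \text{ on }Z.$$

From $P$ and $v$ one can find in polynomial time a partition $E,J$ of the indices with $|J|\le23m/24$, for which there is a holomorphic mapping $X:\mathbb D^J\to\{z:|z-t|\le v/2\}$ with these properties.

(a) $X_j(\zeta)=t_j+v_j\zeta_j/100$ for $j\in J$, and $F_E\circ X=0$.

(b) $X$ is real and nondecreasing at real points. Moreover $X(0)\ge t$, and a real path on which $F\ge0$ joins $t$ to $X(0)$.

(c) $g=F_J\circ X$ is admissible.

**Proof** Put $q_{ij}=P_{ij}v_j/v_i$. Choose each index independently with probability $1/12$, obtaining a set $E_0$. The expectation of $|E_0|-2\sum_{i,j\in E_0}q_{ij}$ is at least $m/24$. The method of conditional expectations finds a set with at least this value. Delete its indices whose row sum within $E_0$ exceeds $1/2$. The remaining set $E$ satisfies $|E|\ge m/24$ and $P_{EE}v_E\le v_E/2$.

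Define $z_J$ as in (a). For $0\le\theta\le1$ consider

$$z_E\longmapsto z_E+D_{EE}^{-1}\big(F_E(z)-\theta F_E(t)\big). \tag{11}$$

Use the maximum norm with weights $v$. By (6), the Lipschitz constant of (11) is at most $5\eta+(1+\eta)/2\le0.6$, and $t_E$ is displaced by at most $0.14$. So there is a unique fixed point in the ball of radius $1/2$, holomorphic in $\zeta$. For $\theta=0$ it defines $X$.

At real points $-\partial F_E/\partial z_E$ is an M-matrix. The fixed point therefore increases with $\zeta$ and decreases with $\theta$. Letting $\theta$ run from $1$ to $0$ at $\zeta=0$ proves (b).

For (c), put $Q=(D^{-1}W)_{EE}$ and $H=\sum_{k\ge0}Q^k$. From $Hv_E\le2v_E$ we get $H_{ee}\le2$. The total weight of the walks from $i$ to $j$ which visit $e$ is $H_{ie}H_{ej}/H_{ee}$, and this is at most $H_{ij}$. Summing over $e$ gives $H^2\le2mH$.

On $Z$ write $-\partial F_E/\partial z_E=\tilde D(I-\tilde Q)$, where $\tilde D$ is the diagonal part. Then $|\tilde Q-Q|\le7\eta Q$. Since $HQ\le H$,

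$$|(I-\tilde Q)^{-1}-H|\le\sum_{k\ge1}(7\eta)^kH^{k+1}\le\sum_{k\ge1}(14m\eta)^kH=O(1/L)\,H.$$

For distinct $i,j\in J$,

$$\partial_jg_i=\frac{v_j}{100}\Big(\partial_jF_i+\frac{\partial F_i}{\partial z_E}(I-\tilde Q)^{-1}\tilde D^{-1}\partial_jF_E\Big).$$

Every entry occurring here equals a nonnegative constant up to a relative error $O(1/L)$. Hence so does $\partial_jg_i$. The bound on the oscillation is inherited from $F$. □

Let $\ell(m)$ be the number of applications of $m\mapsto\lfloor23m/24\rfloor$ needed to reach $0$. For $m\ge1$ it is $O(\log2m)$.

**Lemma 4** Let $f$ be admissible with $f(0)\ge0$. Let $\varepsilon_0\le1$ be a rational of $L^{O(1)}$ bits with $\varepsilon_0L^{-18\ell(m)}\ge2^{-L}$. One can compute a rational $y\in[0,\frac12]^m$ such that

(i) a path in $(-1,1)^m$ on which $f\ge-\varepsilon_0$ joins $0$ to $y$;

(ii) some $y_i\ge r_0$, or $f(y)\le0$.

This takes $L^{O(\ell(m))}$ bit operations and evaluations of $f$, each evaluation having precision $L^{O(1)}$ bits.

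**Proof** The case $m=0$ is trivial. For $m>0$ put $\delta=\varepsilon_0L^{-17}$. Compute a rational matrix $\hat W$ with zero diagonal and $w_{ij}\le\hat w_{ij}\le w_{ij}+\delta/(4m)$.

We perform passes $k=0,1,\dots$, starting with $y^0=0$. In pass $k$ write

$$y=y^k,\qquad F=f+(k+1)\delta,\qquad\psi_i(s)=F_i(s;y).$$

At its start, $y\in[0,r_0)^m$, and a path on which $F\ge\delta/2$ joins $0$ to $y$. The pass continues this path, with $F\ge-\delta/2$, either to an output point or to a point $y^{k+1}\ge y$. We return $y^{k+1}$ if one of its components is at least $r_0$. Otherwise the next pass can start. The paths themselves are never computed.

*Step 1: scalar equations.* For each $i$ find $t_i\in[y_i,r_0]$ such that $\psi_i\ge0$ on $[y_i,t_i]$, and either $t_i=r_0$ or

$$\psi_i(t_i)\le\delta/4,\qquad\psi_i'(t_i)\le\delta. \tag{12}$$

To do so, approximate $\psi_i$ by a polynomial within $\delta/32$ in $C^1[0,r_0]$. Locate within $\delta/100$ the first point after $y_i$ where this polynomial equals $\delta/8$. If there is none, take $t_i=r_0$.

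On the segment from $y$ to $t$ we have $F\ge0$. If some $t_i=r_0$, return $t$.

*Step 2: local radii.* Put $\varrho_i=\varrho(\psi_i,t_i)$. We compute $d_i$ and $r_i\le\eta$, both zero or both positive, such that

$$\varrho_i\le L^3(d_ir_i+\delta), \tag{13}$$

$$|\psi_i'(s)+d_i|\le\eta d_i\quad\text{for }|s-t_i|\le r_i,\quad\text{if }d_i>0. \tag{14}$$

Write $\psi_i'(t_i+s)=\sum\gamma_js^j$. If an approximate test does not confirm $|\gamma_0|>\delta$, then $|\gamma_0|\le2\delta$, so $\varrho_i\le\delta$, and we put $d_i=r_i=0$.

Otherwise $\gamma_0<-\delta$ by (12). Test the radii $s=\eta,\eta/2,\dots$ which are at least $\delta$. The test accepts if $\sum_{j\ge1}|\gamma_j|s^j\le\eta|\gamma_0|/4$, and only if this sum is at most $\eta|\gamma_0|/2$. Let $r_i$ be the first accepted radius, and choose $d_i$ within $\eta|\gamma_0|/4$ of $|\gamma_0|$. If no radius is accepted, put $d_i=r_i=0$. This gives (14).

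By Koebe's quarter theorem, $|\psi_i-\psi_i(t_i)|\le\varrho_i$ on the disc of radius $\varrho_i/(4|\gamma_0|)$ about $t_i$. Hence

$$|\gamma_j|\le4(j+1)|\gamma_0|\,(4|\gamma_0|/\varrho_i)^j.$$

Every tested radius up to $s_*=\eta\varrho_i/(200|\gamma_0|)\le\eta$ is therefore accepted. So $r_i\ge s_*/2$ or $s_*<2\delta$. Since $|\gamma_0|\le2$, either case gives (13).

*Step 3: a short pass.* If $d_ir_i\le(\hat W(t-y))_i$ for some $i$, end the pass with $y^{k+1}=t$.

Otherwise all $d_i$ and $r_i$ are positive. Put $D=\operatorname{diag}(d_i)$ and $P=D^{-1}\hat W$. For vectors $h$ with $0\le h_j\le r_j$, (4) and (14) give $F_i(t+h)\ge-(1+\eta)d_ih_i+\frac12(Wh)_i$. Consequently

$$(Ph)_i\ge3h_i\quad\Longrightarrow\quad F_i(t+h)\ge-\delta/8. \tag{15}$$

Call $h\ge0$ *normalized* if $\max_ih_i/r_i=1$.

*Step 4: an expanding direction.* If $3I-P$ is not an M-matrix, then by the Perron–Frobenius theorem there is a normalized $h$ with $Ph\ge3h$. Find one by linear programming and end the pass with $y^{k+1}=t+h$. By (15), the segment from $t$ is a permitted path.

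*Step 5: elimination.* Otherwise let $h^j$ be the normalized $j$-th column of $(3I-P)^{-1}$, and put $v=\frac1m\sum_jh^j$. Then

$$(Ph^j)_i=3h^j_i\quad(i\ne j),\qquad Pv\le3v,\qquad0<v_i\le r_i.$$

On $|z-t|\le v$, (5) and the failure of the test in step 3 give

$$|\partial_iF_i(z)-\psi_i'(z_i)|\le3d_iv_i+d_ir_i\le4\eta d_i.$$

Thus $|\partial_iF_i+d_i|\le5\eta d_i$ there. We now either return, or continue the path to a point $y'$ with

$$t\le y'\le t+v,\qquad y'_j\ge t_j+r_0v_j/100\quad\text{for some }j. \tag{16}$$

An approximate evaluation confirms either $F_j(t)\ge d_jv_j/20$ for some $j$, or $F(t)\le Dv/10$. In the first case, increase the $j$-th component of $t$ by $v_j/100$. This keeps $F\ge0$ and gives (16).

In the second case lemma 3 applies, and $g(0)\ge0$. Call the present procedure for $g$ with tolerance $\delta/4$, and let $\zeta$ be its output. Continue our path from $t$ to $X(0)$, and then along the image under $X$ of the path from $0$ to $\zeta$. Finally round $X_E(\zeta)$ upwards, obtaining a rational point $y'\le t+v$ and changing $F$ by at most $\delta/8$. Throughout, $F\ge-\delta/2$.

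If some $\zeta_j\ge r_0$, then (16) holds. Otherwise $F(X(\zeta))\le0$, so $f(y')\le0$, and we return $y'$.

*Step 6: propagation.* With $j$ as in (16), put

$$y^{k+1}=\max\{y',\,t+L^{-8}h^j\}.$$

Use the path $\max\{y',t+\tau h^j\}$, $0\le\tau\le L^{-8}$. If its $i$-th component equals $y_i'$, then $F_i\ge F_i(y')\ge-\delta/2$. This includes $i=j$, by (16) and $v_j\ge h_j^j/m$. For every other component, $F_i\ge F_i(t+\tau h^j)\ge-\delta/8$ by (15).

*Number of passes.* Put $U_i=(W(y^{k+1}-y))_i+\delta$. A pass ending in step 3 has $d_ir_i\le U_i$ for some $i$. A pass ending in step 4 or 6 has $L^{-8}r_i\le y_i^{k+1}-t_i\le r_i$ for some $i$, by normalization. For this $i$, (4), (12) and (14) give

$$-\delta/2\le F_i(y^{k+1})\le\delta/4-(1-\eta)L^{-8}d_ir_i+\tfrac32(W(y^{k+1}-y))_i.$$

So $d_ir_i\le2L^8U_i$. By (13), every pass which produces $y^{k+1}$ satisfies (7) for some $i$.

If pass $S=L^{16}$ got beyond step 1, lemma 2 would give $S\le m\cdot O(L^{14})$, which is false. The procedure therefore returns by pass $S$. On the resulting path $f\ge-(S+2)\delta\ge-\varepsilon_0$. This proves (i) and (ii).

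*Cost.* All evaluations take place in $\|z\|_\infty\le1/2$. Taylor coefficients are obtained from discretized Cauchy integrals on circles of radius $1/4$, where $O(q)$ nodes give $q$ bits. The polynomials in step 1 have degree $O(L)$.

The numbers $t_i,d_i,r_i,\hat w_{ij}$ can be chosen with $O(L)$ bits. Hence $h$, $h^j$ and $v$ have $L^{O(1)}$ bits, with an exponent independent of the pass and of the recursion depth. Every test on function values has a tolerance of at least $2^{-L^{O(1)}}$. A pass thus needs $L^{O(1)}$ operations and evaluations, and at most one recursive call.

Iterating the contraction (11) evaluates $X$ and $g$ to $q$ bits by $O(q)$ evaluations of $f$ to $q+L^{O(1)}$ bits. Precision therefore grows only additively with the depth. Both the number of calls and the cost of an evaluation grow by a factor $L^{O(1)}$ per level, and there are at most $\ell(m)$ levels. □

**Proof of theorem 2** Take $L=C(n+\lambda)$ with a large constant $C$. For $z\in\mathbb C^{2n}$ put

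$$b_i=\beta_i(1-z_i),\qquad a_i=2\beta_iz_{n+i}.$$

With $M_{ij}^\pm=\max\{0,\pm M_{ij}\}$ define

$$\begin{aligned}
f_i(z)&=M_{ii}b_i+\varphi_i(b_i)+\sum_{j\ne i}(M_{ij}^+a_j-M_{ij}^-b_j),\\
f_{n+i}(z)&=-M_{ii}a_i-\varphi_i(a_i)-\sum_{j\ne i}(M_{ij}^+b_j-M_{ij}^-a_j).
\end{aligned}$$

For a box $[a,b]$ these are $\underline l_i$ and $-\overline l_i$. The off-diagonal derivatives of $f$ are nonnegative constants. Its oscillation on $\mathbb D^{2n}$ is at most $\omega=6n4^\lambda$.

The core corresponds to a point $z^*\in[0,1]^{2n}$ with $z^*_{n+i}\le1/2$. For each index $i$, we have $z_i^*=1$ or $f_i(z^*)\le0$. Therefore

$$z\le z^*,\quad z_i<1,\quad f_i(z)>0\qquad\Longrightarrow\qquad z_i<z_i^*. \tag{17}$$

Each index will be *waiting*, *active* or *retired*. Initially $y=0$ and all indices are waiting. Put $\theta_k=\varepsilon/2-k\varepsilon L^{-10}$. At the start of round $k$, the active set $A$ satisfies $f_A(y)\ge\theta_k$. The round consists of four operations.

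1. Put $z_i(\zeta)=y_i+(1-y_i)\zeta_i$ for $i\in A$, and $z_i(\zeta)=y_i$ otherwise. Apply lemma 4 to the admissible mapping $(f_A(z(\zeta))-\theta_k)/\omega$, with tolerance $\varepsilon L^{-10}/\omega$. Replace $y$ by $z(\zeta)$, where $\zeta$ is the output.
2. Retire every active index with $1-y_i\le4^{-\lambda}$.
3. Activate waiting indices by a test which accepts if $f_i(y)>\varepsilon$, and only if $f_i(y)\ge\varepsilon/2$.
4. Stop if all $\zeta_i<r_0$ and no index was activated.

The tolerance satisfies the hypothesis of lemma 4 when $C$ is large. A round with some $\zeta_i\ge r_0$ multiplies $1-y_i$ by at most $1-r_0$, so there are $O(n\lambda L^6)$ such rounds. There are at most $2n+1$ other rounds. The total is below $L^9$. Hence all $\theta_k$ are positive, and the cost is as asserted.

Along the path supplied by lemma 4, only active components move, and $f_A\ge\theta_{k+1}>0$. By (17) and continuity this path cannot leave $\{z\le z^*\}$. So the final $y$ represents a box containing the core.

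At termination, all active and waiting indices have $f_i(y)\le\varepsilon$. A retired index satisfies $i\le n$, since $y_{n+j}\le1/2$, and it has $b_i\le\varepsilon$. This is (3). □

**Theorem 3** Assume (A), $M_{ij}\le0$ for $i\ne j$, and $l(\beta)\ge0$. Then (1) has a least solution $x_{\min}$ and a greatest solution $x_{\max}$ in $[0,\beta]$. Within the time of theorem 2 one can compute $a,b$ with

$$0\le a\le x_{\min}\le x_{\max}\le b\le\beta,$$

$$\|\min\{a,l(a)\}\|_\infty\le2^{-\lambda},\qquad\|\min\{b,l(b)\}\|_\infty\le2^{-\lambda}.$$

**Proof** For small $\Delta$, $p$ is a monotone mapping of $[0,\beta]$ into itself. The extremal solutions exist by Tarski's theorem. Run the preceding algorithm, noting that now $\underline l=l(b)$ and $\overline l=l(a)$.

At termination, active and retired indices have $f_i(y)>0$. Waiting indices have $y_i=0$ and $f_i(y)\ge f_i(0)$. Hence $l(b)\ge0$, and for each $i$ we have $a_i=0$ or $l_i(a)<0$. Together with (3) this proves both residual bounds. □

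**Remark 1** Theorem 3 requires no uniqueness of the solution and no regularity of the Jacobian. The two approximate solutions are guaranteed to lie on the outer sides of all exact solutions in $[0,\beta]$.

**Remark 2** The exponents have not been optimized, and the method has not been implemented. We do not know whether the task of theorem 2 can be solved in polynomial time.

## 4 Examples

**Example 1** The steps (2) can be slow for every choice of $x$ and $\Delta$. Let $0<\mu<1$ and

$$M=\begin{pmatrix}1&\mu-1\\ \mu-1&1\end{pmatrix},\qquad\Phi=0,\qquad\beta=(1,1)^T.$$

A box $[0,b]$ contains, for each $i$, a point with $l_i=0$ and $x_i=(1-\mu)\min_jb_j$. So one step multiplies $\min_jb_j$ by at least $1-\mu$. For $\varepsilon=\mu/2$, condition (3) forces $b\le\beta/2$. At least $1/(4\varepsilon)$ steps are therefore needed.

**Example 2** Analyticity cannot be replaced by bounds on $k$ derivatives. Take $n=1$, $\beta=1$ and $l\equiv2\varepsilon$, so that (3) requires $b\le\varepsilon$. Subtracting a bump of height $2\varepsilon$ and width $\varepsilon^{1/k}$ anywhere in $[\frac12,1]$ creates a solution there and keeps $k$ derivatives bounded. A deterministic method using point evaluations thus needs $\Omega(\varepsilon^{-1/k})$ of them.

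**Example 3** Condition (3) and the core make sense for every continuous $l$. The following construction shows that theorem 2 depends on the diagonal form of $\Phi$. Its first half is in the spirit of the hardness proofs for real roots of polynomials given by circuits [9].

**Theorem 4** Consider mappings $l$ whose components are affine functions plus cubic polynomials in differences $x_i-x_j$, with $\partial_jl_i\le0$ for $i\ne j$. Given such an $l$, a box $[0,\beta]$ containing a solution, and $\varepsilon>0$ in binary, it is NP-hard to compute an $\varepsilon$-stationary box containing the core.

**Proof** We reduce from PARTITION: given positive integers $k_1,\dots,k_\nu$, decide whether $\sum\pm k_j=0$ for some choice of signs.

Put $K=16\sum k_j$, $\Lambda=120K$ and $\pi(s)=(s+1)^3-1$. The equation

$$\Lambda e=\pi(s-e)+\pi(-s-e)=6(1-e)s^2+2(1-e)^3-2$$

has a unique real solution $e(s)$. It is even in $s$ and increases from $0$ towards $1$ with $|s|$. For $q=\Lambda e/6$ and $|s|\le2$ we obtain

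$$0\le s^2-q(s)\le(s^2+1)e(s)\le1/K.$$

For $t\in[0,1]$ define

$$s_1=8t-6,\qquad s_{j+1}=K(q(s_j)-1),\qquad V(t)=\tfrac14-q(s_{\nu+1})-q\Big(\sum_{j\le\nu}k_js_j\Big).$$

If $|s_{j+1}|\le2$, then $\big||s_j|-1\big|\le3/K$.

Suppose $V(t)>-1/4$. Then both arguments of $q$ in $V$ have modulus below $3/4$. Backward induction gives $|\sum k_j\operatorname{sign}s_j|<3/4+3/16$, so a partition exists. The same induction shows $V(0),V(1)\le-1/4$.

Conversely, given a partition, solve the recursion backwards from $s_{\nu+1}=0$ with the prescribed signs. This gives $t\in[\frac12,1]$ with $V(t)>0$. Hence $V$ has a zero in $[\frac12,1]$.

Now introduce an unknown $x_0=t$. A *pair for $g$* consists of two further unknowns whose equations $l_i=0$ force the values $1+t\pm g(t)$. Exchanging them gives a pair for $-g$. Affine equations of the permitted sign pattern give a pair for $\gamma s_1$ if $0<\gamma\le1/8$. From pairs for $g_1,g_2,\dots$ they also give a pair for $\alpha_0+\sum_{j\ge1}\alpha_jg_j$, provided that $\alpha_j\ge0$ for $j\ge1$ and $\sum_{j\ge1}\alpha_j\le1$. For this, take convex combinations with $1+x_0$ and add $\pm\alpha_0$.

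Given a pair $u,v$ for $\gamma s$, introduce an unknown $x_i$ with

$$l_i(x)=\Lambda(x_i-1-x_0)-\gamma\,\pi\Big(\frac{u-x_i}{\gamma}\Big)-\gamma\,\pi\Big(\frac{v-x_i}{\gamma}\Big).$$

Its equation forces $x_i=1+t+\gamma e(s)$. Replacing $\pi(s)$ by $-\pi(-s)$ gives $1+t-\gamma e(s)$.

These operations produce unknowns $x_1,\dots,x_N$, $N=O(\nu)$, with forced values $\xi_i(t)$ and $\xi_N(t)=1+t+\gamma V(t)$. Here $\gamma>0$ has polynomial length. Taking all scale factors at most $1/(20K^3)$ ensures $0\le\xi_i\le3$. Finally put

$$l_0(x)=1+x_0-x_N,\qquad\beta=(1,3,\dots,3)^T,\qquad\varepsilon=\frac{\gamma}{8(N+1)}.$$

The point $(0,\xi(0))$ solves (1). So does $(t,\xi(t))$ whenever $V(t)=0$. If a partition exists, every box $[a,b]$ containing the core therefore has $b_0\ge1/2$.

Suppose no partition exists, and let $[a,b]$ be $\varepsilon$-stationary. By the sign pattern, $\underline l=l(b)$. For $i\ge1$, the function $l_i$ depends only on $x_0,\dots,x_i$ and has $\partial_il_i\ge1$. It does not decrease when $x_1,\dots,x_i$ increase by a common amount. Induction using (3) gives $b_i\le\xi_i(b_0)+i\varepsilon$. Hence $l_0(b)\ge\gamma/4-N\varepsilon>\varepsilon$, and (3) forces $b_0\le\varepsilon$. Thus $b_0$ decides the instance. □
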